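\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Br}[1]{\mathscr{B}^{#1}}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\PP}{\mathsf{P/poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Nonlinear Diffusion and the Curse of Dimensionality\\ in Space-Time Approximation with Neural Networks}
\author{Claude}
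\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Barron spaces are used to explain why neural networks can approximate solutions of high-dimensional partial differential equations. For parabolic equations, the available results assume that the second-order part is linear. We show that this assumption cannot be removed. For $\partial_tu=\dv(a(u)\nabla u)+f(u)$ with \emph{any} smooth, positive, non-constant $a$, there are initial values with Barron norm bounded independently of the dimension $d$ for which shallow networks need $e^{cd}$ neurons to reach a fixed uniform accuracy. This holds for all activation functions and all weights. If $a$ is constant, $O(d\log d)$ neurons suffice. The cause is a shock front that the solution develops as $d\to\infty$, although the equation is uniformly parabolic. The same mechanism gives exponential lower bounds for fully nonlinear equations, including Pucci's equation. In a second step we ask whether depth helps. For Pucci's equation and for the uncertain volatility equation, we prove that deep ReLU networks overcome the curse of dimensionality if and only if $\PS\subseteq\PP$.
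\end{abstract}

{\small\noindent\textbf{Mathematics Subject Classification} 41A30 $\cdot$ 41A63 $\cdot$ 35K55 $\cdot$ 35K59 $\cdot$ 68Q17 $\cdot$ 68T07}

\section{Introduction}

Neural networks are now used to solve partial differential equations (PDEs) in dimensions that are out of reach for grid-based methods. A basic task of the theory is to decide for which equations a small network can represent the solution at all. E and Wojtowytsch \cite{EW} ask whether the solution is given by a network whenever the data are, and whether it then needs more layers. Marwah, Lipton, Lu and Risteski \cite{MLLR} ask for the families of PDEs whose solutions admit small networks.

For networks with one hidden layer, the usual framework goes back to Barron \cite{Bar}.

\begin{definition}[Spectral Barron Space]
For $r\ge0$, the space $\Br r$ consists of the functions $g(x)=\int_{\R^d}e^{i\xi\cdot x}\,d\hat g(\xi)$, with a complex measure $\hat g$, such that
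\[
\norm g{\Br r}:=\int_{\R^d}(1+|\xi|)^r\,d|\hat g|(\xi)<\infty .
\]
\end{definition}

Functions in $\Br1$ are approximated by $N$ neurons at the rate $N^{-1/2}$ in every dimension \cite{Bar,SX}. Abdeljawad and Dittrich \cite{AD} extended this to anisotropic Fourier-Lebesgue spaces and Bochner-Sobolev norms, with the aim of treating evolution equations. To apply such a theorem, one has to show that the solution inherits a moderate Barron norm from the data, at least approximately.

Results of this kind are known for linear elliptic equations \cite{CLL,CLLZ,CHYZ}, for linear parabolic equations \cite{EW,CLSSS,CLT,JW}, and for classes of Hamilton-Jacobi-Bellman equations \cite{FL,JW}. For stationary nonlinear variational problems, \cite{MLLR} gives bounds that are polynomial in $d$ at each fixed accuracy. Deep networks of size polynomial in $d$ and $1/\varepsilon$ approximate the solutions of semilinear heat equations to accuracy $\varepsilon$ \cite{HJKN,NN}. As far as we know, the positive results for parabolic equations all require a linear second-order part. Fully nonlinear equations have nevertheless been solved numerically in dimension $100$ \cite{BEJ}, and one might expect uniform parabolicity to provide enough smoothing for a similar theory.

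On the negative side, \cite{EW} shows that boundary values can destroy Barron regularity. Exponential lower bounds for shallow networks are known for specially constructed functions, most of them radial \cite{ES,Dan,SES}. We show that nonlinear diffusion produces such hard functions by itself, on the whole space and from data as regular as a finite sum of Gaussians.

\subsection{Contribution and Outline}

We study the Cauchy problem $u(0,\cdot)=g$ on $\R^d$ for the equations
\begin{align}
\partial_tu&=\dv(a(u)\nabla u)+f(u),\label{eq:Q}\\
\partial_tu&=F_d(D^2u).\label{eq:F}
\end{align}
The precise assumptions are in Section~\ref{sec:equations}. Let $\Omega_d$ be the ball of radius $\sqrt d$ around the origin. It circumscribes the cube $[-1,1]^d$, and its radius is of the order of the distance that Brownian motion travels in unit time. Our first result is a dichotomy for \eqref{eq:Q}.

\begin{theorem}\label{thm:introShallow}
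Let $T>0$.
\begin{enumerate}[(i)]
\item Let $a$ be constant. For all $B,\varepsilon>0$ there is $C$ such that, for all $d\ge2$ and $\norm g{\Br3}\le B$, some shallow network of width at most $Cd\log d$ approximates the solution of \eqref{eq:Q} within $\varepsilon$, uniformly on $[0,T]\times\Omega_d$.
\item Let $a$ be non-constant. There are $c>0$, $n\in\mathbf N$ and $c_1,\dots,c_n\in\R$, all independent of $d$, such that the initial values
\begin{equation}\label{eq:data}
g_d(x)=\sum_{j=1}^nc_j\,e^{-j|x|^2/(2d)}
\end{equation}
satisfy $\sup_d\norm{g_d}{\Br r}<\infty$ for every $r$, while for large $d$ the solution $u_d$ satisfies
\[
\norm{u_d-\Phi}{L^\infty([0,T]\times\Omega_d)}\ge c
\]
for every shallow network $\Phi$ of width at most $e^{cd}$.
\end{enumerate}
\end{theorem}

In (ii) the weights are unrestricted, each neuron may have its own activation function, and all parameters may depend on time. In particular, the two-block networks of \cite{AD} are covered. The general statement is Theorem~\ref{thm:shallow}, which also treats mixed Lebesgue norms and equation \eqref{eq:F}. It implies that the Barron norm of the solution, and of every function close to it, is exponentially large. So these equations have no dimension-independent Barron regularity theory for general bounded sets of data.

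The mechanism is easy to describe. For a radial function $u=U(t,s)$ with $s=|x|^2/(2d)$ we have
\begin{equation}\label{eq:radial}
\Delta u=\partial_sU+\frac{2s}{d}\,\partial_s^2U .
\end{equation}
In the variable $s$, equation \eqref{eq:Q} is therefore a nonlinear transport equation with viscosity of order $1/d$. This reduction is familiar from large-$N$ limits in physics, see for instance \cite{GW}. We prove that it produces a front of width $O(1/d)$, and that a sum of $e^{cd}$ ridge functions cannot resolve a radial front that thin.

Radial functions are typically easy for networks with two hidden layers \cite{ES}, so this result leaves room for deep networks. Our second result determines what they can achieve for Pucci's equation
\begin{equation}\label{eq:Pucci}
\partial_tu=\sup_{\lambda I\le A\le\Lambda I}\tr(AD^2u),\qquad0<\lambda<\Lambda .
\end{equation}

\begin{theorem}\label{thm:introDeep}
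Deep ReLU networks of size polynomial in $d$ and $1/\varepsilon$, with at most exponentially large weights, approximate the solutions of \eqref{eq:Pucci} with $\norm g{\Br3}\le1$ to accuracy $\varepsilon$ in mean square on $[0,1]\times[-1,1]^d$ if and only if $\PS\subseteq\PP$.
\end{theorem}

The full statement is Theorem~\ref{thm:deep}. The inclusion $\PS\subseteq\PP$ would give Boolean circuits of polynomial size for all problems in $\mathsf{NP}$, and it is widely believed to be false. Our lower bound for deep networks is thus conditional. By the converse implication the condition cannot be weakened, and an unconditional proof would separate $\mathsf P$ from $\PS$. It is classical that discrete sequential decision problems can be $\PS$-hard \cite{Pap}. Here the equation is fixed, has constant coefficients and is uniformly parabolic. The data are polynomials of degree eight times a Gaussian, and only inverse polynomial accuracy on average is required.

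We do not treat diffusion coefficients that depend on $\nabla u$. We also leave open whether deep networks overcome the curse of dimensionality for \eqref{eq:Q}.

Section~\ref{sec:prelim} collects the definitions and the results that we quote. Sections~\ref{sec:front} and~\ref{sec:ridge} contain the two ingredients of the lower bound for shallow networks, and Section~\ref{sec:shallow} combines them. Deep networks are treated in Section~\ref{sec:deep}. Section~\ref{sec:examples} gives examples. The elementary part (i) of Theorem~\ref{thm:introShallow} is proved in the appendix.

\subsection{Notation}

Initial values and solutions are real-valued. We write $s=s(x)=|x|^2/(2d)$, so that $\Omega_d=\{s\le1/2\}$, and
\[
\Delta_h^2W(s)=W(s+h)-2W(s)+W(s-h).
\]
Let $\mu_d$ be the rotation-invariant probability measure on $\Omega_d$ under which $|x|$ is uniform on $[0,\sqrt d]$. Under $\mu_d$ the variable $s$ has density $(2s)^{-1/2}\ge1$ on $(0,1/2]$. The average of a function $\Phi$ over the orthogonal group is denoted by $\Phi^\sharp$ and is regarded as a function of $s$. Constants $c,C>0$ never depend on $d$.

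\section{Preliminaries}\label{sec:prelim}

\subsection{Spectral Barron Spaces}

The norm of $\Br r$ is submultiplicative, the heat semigroup does not increase it, and $|g|,|\nabla g|\le\norm g{\Br1}$. If $\zeta$ is a standard Gaussian vector and $\mathrm{He}_\alpha$ a Hermite polynomial, then
\[
x^\alpha e^{-\kappa|x|^2/2}=(i\sqrt\kappa)^{-|\alpha|}\,\E\big[\mathrm{He}_\alpha(\zeta)e^{i\sqrt\kappa\,\zeta\cdot x}\big].
\]
The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:gauss}
\norm{x^\alpha e^{-\kappa|x|^2/2}}{\Br r}\le C_{r,|\alpha|}\,\kappa^{-|\alpha|/2}\qquad(0<\kappa\le1/d).
\end{equation}
The functions \eqref{eq:data} are fixed polynomials in $e^{-s}$. They are therefore bounded in each $\Br r$, uniformly in $d$.

\subsection{The Equations}\label{sec:equations}

We work in one of two settings.

\begin{description}
\item[(Q)] The equation is \eqref{eq:Q} with $a,f\in C^\infty(\R)$, $a>0$ and $yf(y)\le C(1+y^2)$. We put $H(q)=\int_0^qa$ and $k=0$.
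\item[(F)] The equation is \eqref{eq:F}. We assume that $F_d(0)=0$, that $F_d(OMO^\top)=F_d(M)$ for orthogonal $O$, and that
\[
\lambda\tr P\le F_d(M+P)-F_d(M)\le\Lambda\tr P\qquad\text{for }P\ge0 .
\]
The constants $\lambda,\Lambda>0$ and the function $H(q):=F_d(qI/d)$ do not depend on $d$. We put $k=1$.
\end{description}

In (Q), every $g\in\Br3$ gives a unique bounded classical solution with bounded derivatives up to order two \cite[Chapter V, Theorem 8.1]{LSU}. By the maximum principle, its supremum on $[0,T]$ is bounded in terms of $f$, $T$ and $\norm g\infty$. In (F) there is a unique bounded, uniformly continuous viscosity solution, and $|u|\le\norm g\infty$. Moreover, two uniformly continuous solutions on a half-space that are ordered on its parabolic boundary are ordered everywhere \cite{CIL,GGIS}. In both settings radial data give radial solutions, by uniqueness.

For deep networks we consider $F_d(M)=\sup_{A\in\mathcal A_d}\tr(AM)$. Here $0<\lambda<\Lambda$, and $\mathcal A_d$ consists either of all symmetric matrices with spectrum in $[\lambda,\Lambda]$ (Pucci's equation) or of the diagonal ones (the uncertain volatility equation). The solution is
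\begin{equation}\label{eq:control}
u(t,x)=\mathcal T_tg(x):=\sup_A\E\,g(X(t)),\qquad X(t)=x+\int_0^t\sqrt{2A(t')}\,d\mathsf W(t'),
\end{equation}
and $\mathcal T_t$ is a semigroup \cite{DHP}. In this formula $\mathsf W$ is a Brownian motion in $\R^d$ with filtration $(\mathcal F_t)$, and $A$ ranges over the progressively measurable processes with values in $\mathcal A_d$. Formula \eqref{eq:control} shows that
\begin{equation}\label{eq:modulus}
|u(t,x)-u(t',x')|\le\norm{\nabla g}\infty\Big(|x-x'|+\sqrt{2\Lambda d\,|t-t'|}\Big).
\end{equation}

\subsection{Shallow and Deep Networks}

\begin{definition}[Shallow Network]
Let $\Sigma_N$ be the set of functions $x\mapsto\sum_{j=1}^N\sigma_j(w_j\cdot x)$ with unit vectors $w_j$ and locally bounded Borel functions $\sigma_j:\R\to\R$. A shallow network of width $N$ is a measurable function $\Phi(t,x)$ with $\Phi(t,\cdot)\in\Sigma_N$ for every $t$.
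\end{definition}

A deep ReLU network of size $S$ is a feedforward network of any depth, with activation $\max\{0,\cdot\}$, that has at most $S$ neurons and at most $S$ nonzero parameters, each of modulus at most $2^S$.

\subsection{Facts from Complexity Theory}

The class $\PS$ consists of the languages decidable in polynomial space, and $\PP$ of those decidable by Boolean circuits of polynomial size. We write bits as $\pm1$. The first fact is Shamir's theorem in its public-coin form.

\begin{proposition}[\cite{Sha,GS}]\label{prop:IP}
For $\mathcal L\in\PS$ there are a polynomial $K=K(n)$ and circuits $\mathcal V:\{\pm1\}^{n+2K}\to\{0,1\}$ of polynomial size such that, with independent uniform bits $c_j$,
\[
\val(w):=\max_{\pi_1}\E_{c_1}\cdots\max_{\pi_K}\E_{c_K}\mathcal V(w,\pi,c)
\]
is at least $2/3$ for $w\in\mathcal L$ and at most $1/3$ for $w\notin\mathcal L$.
\end{proposition}

The second fact is the reduction from the worst case to the average case by low-degree extension.

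\begin{proposition}[\cite{BFNW,TV}]\label{prop:average}
There are $\mathcal L\in\PS$ and $\gamma>0$ with the following property. If circuits of polynomial size decide $\mathcal L$ on all but a fraction $n^{-\gamma}$ of the inputs of each large length $n$, then $\PS\subseteq\PP$.
\end{proposition}

\section{Lower Bounds with Respect to Space-Time Norms}

\subsection{Formation of Fronts}\label{sec:front}

In both settings, a radial solution leads to a function $W(t,s)$ with
\begin{equation}\label{eq:HJ}
|W_t-H(W_s)|\le\Lambda\nu|W_{ss}|+\theta,
\end{equation}
where $\nu=1/d$ and $\theta$ is small. We understand \eqref{eq:HJ} in the viscosity sense. That is, if $V$ is smooth and $W-V$ has an interior local maximum, then $V_t\le H(V_s)+\Lambda\nu|V_{ss}|+\theta$ at that point. At an interior local minimum, $V_t\ge H(V_s)-\Lambda\nu|V_{ss}|-\theta$.

The next lemma says that a corner which is rounded at a fixed scale sharpens down to the scale $\nu$. As in Hopf's formula \cite{Hop}, we follow the Legendre transform of $W$ in time.

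\begin{lemma}[Sharpening of a Corner]\label{lem:corner}
Let $H$ be $\Lambda$-Lipschitz with $H(0)=0$. Suppose that
\[
\delta:=H(q_+)+H(q_-)-2H(q_0)>0,\qquad q_0=\tfrac12(q_++q_-).
\]
Put $L_0=1+\max|q_\pm|$ and $\theta=\min\{1,\delta/(13+2e^{3\Lambda})\}$. For all $L\ge L_0$ and $r,T>0$ there are $\tau,c,\nu_0>0$ with the following property.

Let $0<\nu\le\nu_0$ and $J=[s_0-r,s_0+r]$. Let $W$ be continuous on $[0,T]\times J$ and $L$-Lipschitz in $s$. Assume \eqref{eq:HJ} and
\begin{equation}\label{eq:cone}
\big|W(0,s)-L_0|s-s_0|\big|\le\theta\tau\qquad(s\in J).
\end{equation}
Then there are $s_*$ with $|s_*-s_0|\le r/2$, a step $h\in[\theta\nu/(4L),2L\nu/\theta]$, and an interval of times of length $c\nu$ on which
\[
\Delta_h^2W(t,s_*)\ge\theta\nu/2 .
\]
\end{lemma}

\begin{proof}
We use the following comparison argument. Let $V$ be smooth on $[t_1,t_2]\times J$ with
\begin{equation}\label{eq:super}
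V_t\ge H(V_s)+\Lambda\nu|V_{ss}|+\theta,
\end{equation}
and suppose that $\max_J(W-V)(t,\cdot)$ is never attained at an endpoint of $J$. Then this maximum is not larger at $t_2$ than at $t_1$. Otherwise $W-V-\epsilon/(t_2-t)$ would have an interior maximum for small $\epsilon>0$, contrary to \eqref{eq:HJ}. The symmetric statement holds for minima. Below, $\nu_0$ is taken as small as needed.

\textbf{Continuity in time:}
Let $C_1=4\Lambda L+1$ and $0<\eta\le\nu$, and let $s_1\in J$ have distance at least $\nu$ from the endpoints. The function
\[
V=2L\sqrt{(s-s_1)^2+\eta^2}+C_1\frac\nu\eta(t-t_1)
\]
satisfies \eqref{eq:super}. Its slope exceeds $L$ in modulus for $|s-s_1|\ge\eta$, so the maxima of $W-V$ are interior. Comparison, and the same argument from below, give
\begin{equation}\label{eq:time}
|W(t,s_1)-W(t_1,s_1)|\le2L\eta+C_1\frac\nu\eta(t-t_1)\qquad(t\ge t_1).
\end{equation}
In particular, $|W(t,s)-W(0,s)|\le4L\nu+C_1t$ on all of $J$. We set $\tau=\min\{T/2,\ r/(8C_1+8)\}$. Then
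\begin{equation}\label{eq:near}
\big|W(t,s)-L_0|s-s_0|\big|<r/4\qquad(0\le t\le\tau,\ s\in J).
\end{equation}

\textbf{Lower bound for the Legendre transform:}
For $|q|\le L_0-1$ and $t\le\tau$ let
\[
M_q(t)=\min_{s\in J}\big(W(t,s)-q(s-s_0)\big).
\]
This is a concave function of $q$, and $|M_q(0)|\le\theta\tau$. By \eqref{eq:near}, every minimizer lies within $r/2$ of $s_0$. Comparison with $q(s-s_0)+t(H(q)-\theta)$ yields
\begin{equation}\label{eq:Mlow}
M_q(t)\ge-\theta\tau+t\,(H(q)-\theta).
\end{equation}

\textbf{Upper bound in the absence of a corner:}
Let $t_1\le\tau-\nu$ and let $s_1$ be a minimizer for $M_{q_0}(t_1)$. Suppose that
\begin{equation}\label{eq:nocorner}
\Delta_h^2W(t_1,s_1)\le\theta\nu\qquad\text{for all }0<h\le2L\nu/\theta .
\end{equation}
The function $D(y)=W(t_1,s_1+y)-W(t_1,s_1)-q_0y$ is nonnegative, and $D(y)+D(-y)=\Delta_{|y|}^2W(t_1,s_1)$. Hence $D(y)\le\theta\nu$ for $|y|\le2L\nu/\theta$. For the remaining $y$ we have $D(y)\le2L|y|\le\theta y^2/\nu$. With $y=s-s_1$, the function
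\[
V=W(t_1,s_1)+q_0y+(t-t_1)(H(q_0)+\theta)+\theta e^{3\Lambda(t-t_1)/\nu}\Big(\nu+\frac{y^2}\nu\Big)
\]
therefore lies above $W$ at time $t_1$. It satisfies \eqref{eq:super}, because $2|y|/\nu+2\le3(1+y^2/\nu^2)$. Its outward slope at the endpoints of $J$ exceeds $L$. Comparison at the point $(t_1+\nu,s_1)$ gives
\begin{equation}\label{eq:Mup}
M_{q_0}(t_1+\nu)\le M_{q_0}(t_1)+\nu\big(H(q_0)+\theta+\theta e^{3\Lambda}\big).
\end{equation}

\textbf{Conclusion:}
Let $t=\nu\lfloor\tau/\nu\rfloor\ge\tau/2$. If \eqref{eq:nocorner} held for all of $t_1=0,\nu,\dots,t-\nu$, then concavity, \eqref{eq:Mlow} and \eqref{eq:Mup} would give
\[
0\ge M_{q_+}(t)+M_{q_-}(t)-2M_{q_0}(t)\ge-4\theta\tau+t\big(\delta-4\theta-2\theta e^{3\Lambda}\big)\ge t\big(\delta-\theta(12+2e^{3\Lambda})\big)>0 .
\]
Hence $\Delta_h^2W(t_1,s_*)>\theta\nu$ for some $t_1\le\tau$, some minimizer $s_*$ and some $h\le2L\nu/\theta$. The lower bound on $h$ follows from $\Delta_h^2W\le2Lh$. Finally, apply \eqref{eq:time} with $\eta=\theta\nu/(32L)$. During a time $c\nu$ with $c=\theta^2/(512C_1L)$, the values of $W$ at $s_*$ and $s_*\pm h$ change by at most $\theta\nu/8$. The second difference thus stays above $\theta\nu/2$.
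\end{proof}

\subsection{The Radial Part of a Shallow Network}\label{sec:ridge}

Let $\omega$ be the law of the first $d$ coordinates of a uniform point on a sphere of radius $\rho$ around the origin of $\R^{2d}$. We show that the radial part of a network of width $N$ is close to a polynomial whose degree is of order $\log N$. The proof uses the trace inequality behind Welch's bound \cite{Wel}, which does not depend on the size or the signs of the coefficients. Spherical harmonics were used for depth separation in \cite{Dan}.

\begin{lemma}[Radial Part]\label{lem:ridge}
Let $d\ge3$, $1\le m\le d/2$ and $\Phi\in\Sigma_N$. There is a polynomial $Q$ of degree less than $m$ with
\[
\norm{\Phi^\sharp-Q(s)}{L^2(\omega)}^2\le N2^{-m}\norm\Phi{L^2(\omega)}^2 .
\]
\end{lemma}

\begin{proof}
Let $C_l^{(\cdot)}$ denote the Gegenbauer polynomials. Let $Z_l(w\cdot x)$ be the positive multiple of $C_l^{(d-1)}(w\cdot x/\rho)$ with norm one in $L^2(\omega)$. These functions are zonal harmonics on the sphere in $\R^{2d}$. Hence, for unit vectors $w,w'\in\R^d$,
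\[
\int Z_l(w\cdot x)Z_{l'}(w'\cdot x)\,d\omega=\delta_{ll'}G_l(w\cdot w'),\qquad G_l=C_l^{(d-1)}/C_l^{(d-1)}(1).
\]
Expanding each $\sigma_j$ gives an orthogonal decomposition
\[
\Phi=\sum_l\Phi_l,\qquad\Phi_l=\sum_{j=1}^Nb_{jl}Z_l(w_j\cdot x).
\]
The functions $\Phi_l^\sharp$ are again mutually orthogonal. They vanish for odd $l$, and $\Phi_{2n}^\sharp$ is a polynomial in $s$ of degree at most $n$.

Fix $n$, write $b_j=b_{j,2n}$, and expand
\[
y^{2n}=\sum_{l=0}^n\alpha_lC_{2n-2l}^{(d/2-1)}(y),\qquad G_{2n}(y)=\sum_{l=0}^n\beta_lC_{2n-2l}^{(d/2-1)}(y).
\]
The connection formulas \cite[(18.18.16), (18.18.17)]{DLMF} state that $\alpha_l>0$ and that $\beta_l/\alpha_l$ equals $(d-1)_{2n-l}\,(d/2)_l$ times a positive factor independent of $l$. Here $(\cdot)_l$ is the rising factorial. For $l<n$, the quotient of consecutive terms of this sequence is
\[
\frac{d/2+l}{d+2n-l-2}\le1 .
\]
So $\beta_l/\alpha_l\ge\beta_n/\alpha_n$ for all $l$. Each kernel $C^{(d/2-1)}_{2n-2l}(w\cdot w')$ is positive semidefinite on the unit sphere of $\R^d$, and therefore
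\[
\norm{\Phi_{2n}}{L^2(\omega)}^2=\sum_{i,j}b_ib_jG_{2n}(w_i\cdot w_j)\ge\frac{\beta_n}{\alpha_n}\sum_{i,j}b_ib_j(w_i\cdot w_j)^{2n}.
\]
The last sum is $\tr(M^2)$ for the symmetric matrix $M=\sum_jb_j\,w_j^{\otimes n}(w_j^{\otimes n})^\top$. Since $M$ has rank at most $N$, we have $\tr(M^2)\ge(\tr M)^2/N=(\sum_jb_j)^2/N$.

The coefficients $\alpha_n$ and $\beta_n$ are the means of $(w\cdot w')^{2n}$ and $G_{2n}(w\cdot w')$ for independent uniform $w,w'$. Consequently,
\[
\norm{\Phi_{2n}^\sharp}{L^2(\omega)}^2=\beta_n\Big(\sum_jb_j\Big)^2\le N\alpha_n\norm{\Phi_{2n}}{L^2(\omega)}^2,\qquad\alpha_n=\prod_{i=0}^{n-1}\frac{2i+1}{d+2i}.
\]
The factors with $i<m$ are at most $1/2$, and the others are at most $1$. Take $Q=\sum_{n<m}\Phi_{2n}^\sharp$ and sum over $n\ge m$.
\end{proof}

\begin{lemma}[Resolution of a Front]\label{lem:front}
For $R\ge1$ there are $c,d_0>0$ such that the following holds for $d\ge d_0$ and $k\in\{0,1\}$. Let $U:[0,1/2]\to[-R,R]$ be Borel, let $\psi$ be supported in $[0,R/d]$ with $|\psi|\le Rd^{1+k}$, and put
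\[
V(s)=\int\psi(y)U(s+y)\,dy .
\]
Suppose that $|V|\le R$ on $[0,1/4]$, and that $|V(s_*)-V(s')|\ge1/R$ for some $s_*\in[1/16,3/16]$ and $|s'-s_*|\le R/d$. Then
\[
\norm{U(s)-\Phi}{L^p(\mu_d)}\ge c\,d^{-k-1/p}\qquad\text{for all }\Phi\in\Sigma_N,\ N\le e^{cd},\ 2\le p\le\infty .
\]
\end{lemma}

\begin{proof}
Let $\gamma=(700R^3)^{-2}$, $m=\lceil\gamma d\rceil$ and $N\le2^{\gamma d/2}$. Assume that the error $\varepsilon$ is at most $d^{-k-1/p}/(8R^3)$. By Jensen's inequality, $\norm{U-\Phi^\sharp}{L^p([0,1/2])}\le\varepsilon$.

Choose $\omega$ with $\rho=2\sqrt{ds_*}$. It is supported in $\Omega_d$, and under it $s$ has the density
\[
c_d\big(1-(s/s_*-1)^2\big)^{d/2-1}\quad\text{on }[0,2s_*],\qquad c\sqrt d\le c_d\le C\sqrt d .
\]
Thus $\omega\le C\sqrt d\,\mu_d$, and $\norm\Phi{L^2(\omega)}^2\le CR^2\sqrt d$. Let $\eta=s_*\sqrt\gamma/4$ and $I=[s_*-\eta,s_*+\eta]\subset[0,1/4]$. On $I$ the density is at least $c\sqrt d\,e^{-\gamma d/16}$. The polynomial of Lemma~\ref{lem:ridge} therefore satisfies
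\[
\norm{\Phi^\sharp-Q}{L^2(I)}^2\le CR^2\,2^{-\gamma d/2}e^{\gamma d/16}\le CR^2e^{-\gamma d/4}.
\]

The function $\tilde Q(s)=\int\psi(y)Q(s+y)\,dy$ is a polynomial of degree at most $\gamma d$. For $|s-s_*|\le\eta/2$ and large $d$, H\"older's inequality gives
\[
|V(s)-\tilde Q(s)|\le R^2d^{k+1/p}\varepsilon+CR^3d^{k+1/2}e^{-\gamma d/8}\le\frac1{4R}.
\]
Hence $|\tilde Q|\le2R$ there, and $|\tilde Q(s_*)-\tilde Q(s')|\ge1/(2R)$. On the other hand, Bernstein's inequality for polynomials gives, for $|s-s_*|\le\eta/4$,
\[
|\tilde Q'(s)|\le\frac{5R\gamma d}\eta\le320R\sqrt\gamma\,d .
\]
It follows that $1/(2R)\le320R^2\sqrt\gamma$, which contradicts the choice of $\gamma$.
\end{proof}

\subsection{Approximation by Shallow Networks}\label{sec:shallow}

In the setting (Q), the function $H$ is linear exactly when $a$ is constant. The following theorem thus contains part (ii) of Theorem~\ref{thm:introShallow}.

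\begin{theorem}\label{thm:shallow}
Assume (Q) or (F), suppose that $H$ is not linear, and let $T>0$. There are initial values \eqref{eq:data}, with coefficients independent of $d$, and $c>0$ such that the following holds for all large $d$. There is an interval $I_d\subset[0,T]$ of length $c/d$ with
\begin{equation}\label{eq:fixedtime}
\inf_{\Phi\in\Sigma_N}\norm{u_d(t,\cdot)-\Phi}{L^p(\mu_d)}\ge c\,d^{-k-1/p}\qquad(t\in I_d,\ N\le e^{cd},\ 2\le p\le\infty).
\end{equation}
In particular, every shallow network $\Phi$ of width at most $e^{cd}$ satisfies
\[
\norm{u_d-\Phi}{L^{p_1}([0,T],L^{p_2}(\mu_d))}\ge c^2\,d^{-k-\frac1{p_1}-\frac1{p_2}}\qquad(1\le p_1\le\infty,\ 2\le p_2\le\infty).
\]
\end{theorem}

\begin{proof}
Since $H$ is continuous and not affine, some second difference of $H$ is nonzero. Replacing $u$ by $-u$ preserves both settings and replaces $H(q)$ by $-H(-q)$. So we may fix $q_\pm$ with $\delta>0$, and $L_0$, as in Lemma~\ref{lem:corner}. Put $\nu=1/d$ and $s_0=1/8$.

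We take $g_d=G(s)$ with $G(s)=(B_n\Gamma)(e^{-s})$. Here $B_n\Gamma$ is the $n$-th Bernstein polynomial of a function $\Gamma$ on $[0,1]$ with $\Gamma(0)=0$. Then $g_d$ has the form \eqref{eq:data}, and $u_d=U(t,s)$ is radial. Recall that $B_n$ increases neither the supremum nor the Lipschitz constant, and that $B_n\Gamma\to\Gamma$ at points of continuity, uniformly if $\Gamma$ is continuous.

\textbf{The quasilinear equation:}
Let $\Gamma(y)=L_0\sign(-\log y-s_0)$ for $y\ge1/2$ and $\Gamma(y)=0$ otherwise. Then $|G|\le L_0$, so $|U|\le L$ with $L\ge L_0$ independent of $n$ and $d$. Let $\Lambda=\max_{[-L,L]}a$, and modify $H$ outside $[-L,L]$ so that it is $\Lambda$-Lipschitz. By \eqref{eq:radial},
\[
U_t=\partial_s\mathcal J+f(U),\qquad\mathcal J=(1-2\nu)H(U)+2\nu s\,a(U)U_s .
\]
Define
\[
W(t,s)=\int_{s_0}^sU(t,y)\,dy+\int_0^t\mathcal J(t',s_0)\,dt'.
\]
This function is $L$-Lipschitz in $s$, and
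\[
W_t-H(W_s)=2\nu s\,a(U)W_{ss}-2\nu H(U)+\int_{s_0}^sf(U)\,dy .
\]
Take $\theta$ from Lemma~\ref{lem:corner}, and then $r\le1/16$ with $r\max_{[-L,L]}|f|\le\theta/2$. For large $d$, inequality \eqref{eq:HJ} holds on $J$. The lemma provides a time $\tau$ that does not depend on $n$ or $d$. By dominated convergence we can now fix $n$ such that \eqref{eq:cone} holds.

We obtain $s_*$, $h$ and a time interval $I_d$. For $t\in I_d$ we apply Lemma~\ref{lem:front} with $\psi=h^{-1}\mathbf 1_{[0,h]}$, $k=0$ and $s'=s_*-h$. Its assumptions hold with $R$ independent of $d$, because $h$ is comparable to $1/d$, $|V|\le L$, and
\[
V(s_*)-V(s_*-h)=\frac{\Delta_h^2W(t,s_*)}h\ge\frac{\theta^2}{4L}.
\]

\textbf{The fully nonlinear equation:}
Let $\Gamma$ be $L$-Lipschitz for some $L\ge L_0$, with $\Gamma(0)=0$ and $\Gamma(y)=L_0|\log y+s_0|$ for $y\ge1/2$. Then $|G|\le L$, and $G$ is $L$-Lipschitz on $[0,\infty)$. This time we put $W=U$.

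We first check that $W$ is $L$-Lipschitz in $s$. Let $|x_1|<|x_2|$, let $\Pi$ be the half-space of points closer to $x_1$ than to $x_2$, and let $x^*$ be the reflection of $x$ in $\partial\Pi$. The function $\ell(x)=s(x^*)-s(x)$ is affine, nonnegative on $\Pi$, and zero on $\partial\Pi$. So $u_d(t,x^*)\pm L\ell(x)$ are solutions that enclose $u_d$ on the parabolic boundary of $\Pi$, and hence on $\Pi$. At $x=x_1$ this is the claim.

For a smooth function $V(t,s)$ we have $D_x^2V=\nu V_sI+\nu^2V_{ss}\,xx^\top$. Thus, for $s\le1/2$,
\[
|F_d(D_x^2V)-H(V_s)|\le\Lambda\nu|V_{ss}|,
\]
and $W$ satisfies \eqref{eq:HJ}. Take $r=1/16$, fix $n$ such that \eqref{eq:cone} holds, and apply Lemma~\ref{lem:corner}.

Let $\kappa=\theta\nu/(8L)$, and let $\bar W(s)$ be the mean of $W(t,\cdot)$ over $[s,s+\kappa]$. Then $|\bar W-W|\le L\kappa/2$, so $\Delta_h^2\bar W(s_*)\ge\theta\nu/4$ for $t\in I_d$. The kernel
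\[
\psi=(h\kappa)^{-1}\big(\mathbf 1_{[h,h+\kappa]}-\mathbf 1_{[0,\kappa]}\big)
\]
gives $V(s)=(\bar W(s+h)-\bar W(s))/h$. Hence $|V|\le L$ and $V(s_*)-V(s_*-h)\ge\theta^2/(8L)$, and Lemma~\ref{lem:front} applies with $k=1$.

This proves \eqref{eq:fixedtime} in both settings, with some $c\le1$. The last assertion follows by integration over $I_d$.
\end{proof}

\begin{corollary}[Exponential Growth of the Barron Norm]\label{cor:norm}
In Theorem~\ref{thm:shallow} there is $c'>0$ with the following property for large $d$ and $t\in I_d$. Every $v$ with $|v-u_d(t,\cdot)|\le c\,d^{-k}/2$ on $\Omega_d$ satisfies $\norm v{\Br1}\ge e^{c'd}$.
\end{corollary}

\begin{proof}
Let $B=\max\{1,\norm v{\Br1}\}$. By Proposition~\ref{prop:sampling}, a sum of at most $CB^2d^3\log(Bd)$ cosines approximates $v$ within $c\,d^{-k}/4$ on $\Omega_d$. By \eqref{eq:fixedtime}, this number exceeds $e^{cd}$.
\end{proof}

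The lower bound also transfers to the space-time cube considered in \cite{AD}, with a smaller exponent.

\begin{corollary}[Approximation on the Cube]
In the setting (Q) of Theorem~\ref{thm:shallow} there is $c'>0$ such that, for large $d$, every shallow network $\Phi$ of width at most $e^{c'\sqrt d}$ satisfies $\sup_{[0,T]\times[-1,1]^d}|u_d-\Phi|\ge c'$.
\end{corollary}

\begin{proof}
Fix $t\in I_d$. Let $m=\lfloor\sqrt d\rfloor$ and $\chi=m/(16d)$. Choose unit vectors $e_1,\dots,e_m$ with disjoint supports of size $2\lfloor d/(2m)\rfloor$, whose nonzero entries have equal modulus and sum zero. Define $b>0$ by $b^2/2=s_*-\chi/8$, so that $b^2\le3/8$. For large $d$, the map
\[
x(y)=b\,(1,\dots,1)+\frac14\sum_{i=1}^my_ie_i
\]
sends $\Omega_m$ into the cube, and $s(x(y))=b^2/2+\chi|y|^2/(2m)$. Composition with this map preserves $\Sigma_N$. It turns $u_d(t,\cdot)$ into a radial function on $\R^m$ whose front lies at $1/8$. Lemma~\ref{lem:front} applies in dimension $m$, with the kernel $\chi\psi(\chi\,\cdot)$ and with $16R$ in place of $R$.
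\end{proof}

\subsection{Approximation by Deep Networks}\label{sec:deep}

By \eqref{eq:radial}, a controller who chooses the volatility of a large block of coordinates steers their mean square almost deterministically. With many blocks, the controller can record a long sequence of decisions in the final position. We use this to simulate an interactive proof.

\begin{theorem}\label{thm:deep}
Let $0<\lambda<\Lambda$, and consider Pucci's equation or the uncertain volatility equation. Give $[0,1]\times[-1,1]^d$ its uniform probability measure. The following are equivalent.
\begin{enumerate}[(a)]
\item There is $C$ such that for all $d$, all $\varepsilon\in(0,1)$ and all $g$ with $\norm g{\Br3}\le1$, some deep ReLU network $\Phi$ of size $C(d/\varepsilon)^C$ satisfies $\norm{u-\Phi}{L^2([0,1]\times[-1,1]^d)}\le\varepsilon$.
\item Statement (a) holds for those $g$ that are a polynomial of degree at most eight times a centered Gaussian.
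\item $\PS\subseteq\PP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). The rest of the proof has five steps, of which the first four show that (b) implies (c):
\begin{enumerate}
\item turn an interactive proof into a game driven by Brownian motion;
\item estimate the value of this game;
\item encode the game in an initial value;
\item turn approximating networks into circuits;
\item derive (a) from (c).
\end{enumerate}
Take $\mathcal L$ and $\gamma$ from Proposition~\ref{prop:average}, and $K$ and $\mathcal V$ from Proposition~\ref{prop:IP}. Fix a large input length $n$ and put $\beta=n^{-\gamma}/3$. We will choose parameters $L,\theta,\delta,\eta,\ell,\kappa$ in this order, with $\theta,\delta,\eta\le1/2$. All of them, and their reciprocals, are bounded by polynomials in $n$.

\textbf{The game:}
Let $\tau=1/(8K+4)$. We introduce bits $b_i$, each with a decision time $t_i$:
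\begin{itemize}
\item $n$ input bits $w$, at time $0$;
\item for $1\le j\le K$, a move $\pi_j$, at time $\frac14+(2j-1)\tau$;
\item for $1\le j\le K$, a group of $L$ coin bits, at time $\frac14+2j\tau$;
\item one bit for each gate of a circuit with fan-in two, at time $\frac12$.
\end{itemize}
The circuit computes $\mathcal V(w,\pi,c)$, where $c_j$ is the product of the $j$-th group of coin bits. Let $m$ be the total number of bits, and let $\mathcal R$ index the input bits and the coin bits.

Let $v(b)$ be the value in $\{0,1\}$ given by the output bit, minus the number of gates whose bit is inconsistent with their inputs. Then $v\le1$ on $\{\pm1\}^m$, and the maximum of $v$ over the gate bits is $\mathcal V(w,\pi,c)$. We write $v$ as a sum of $O(m)$ monomials of degree at most three with bounded coefficients. For $\vartheta\in\{0,\theta\}$ put
\[
\Psi_\vartheta(b,z)=\sum_{i\in\mathcal R}b_iz_i+\vartheta\,v(b).
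\]

Let $z\in[-1,1]^{\mathcal R}$ satisfy $|z_i|\ge\beta/n$ for the input indices, and from now on let $w$ be the vector of signs of these coordinates. Let $Z_i(t)=z_i+\sqrt{2\Lambda}\,\mathsf W_i(t)$. For $\delta'\in\{0,\delta\}$ define
\[
\Gamma(\vartheta,\delta')=\sup\big\{\E\,\Psi_\vartheta(b,Z(1)):\ \text{each }b_i\in\{\pm1\}\text{ is }\mathcal F_{t_i+\delta'}\text{-measurable}\big\}.
\]
The first term of $\Psi_\vartheta$ rewards the player for recording the signs of the $Z_i$ truthfully.

\textbf{The value of the game:}
With $S=\sum_{i\in\mathcal R}\E|Z_i(t_i)|$, we claim that
\begin{equation}\label{eq:game}
|\Gamma(\vartheta,\delta')-S-\vartheta\val(w)|\le\theta/25 .
\end{equation}
Let $\zeta_i=Z_i(t_i+\delta')$. Then $\E\,b_iZ_i(1)=\E\,b_i\zeta_i$. Let $c_j$ now denote the product of the signs of the $\zeta_i$ in the $j$-th group, and let $\mathcal G_j$ be the $\sigma$-algebra available for the move $\pi_j$.

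Given $\mathcal G_j$, the factors of $c_j$ are independent. The conditional mean of $\sign\zeta_i$ depends only on $Z_i(t_i+\delta'-\tau)$, and it has modulus at most $1-c$ when this value lies in $[-\sqrt\tau,\sqrt\tau]$. That event has probability at least $c\sqrt\tau$, since the time lies in $[1/4,1]$. The coordinates are independent, so a polynomial choice of $L$ gives
\[
\E\big|\E[c_j\mid\mathcal G_j]\big|\le(1-c\sqrt\tau)^L\le\frac1{100K}.
\]
Let $\val_j\in[0,1]$ be the value of the game in Proposition~\ref{prop:IP} after $\pi_1,c_1,\dots,\pi_j,c_j$ have been played. Then $\E[\val_j\mid\mathcal G_j]$ differs by at most $|\E[c_j\mid\mathcal G_j]|$ from the uniform average of $\val_j$ over $c_j$. This average is at most $\val_{j-1}$, with equality for an optimal move. Summing over $j$, we get $\E\,\mathcal V(w,\pi,c)\le\val(w)+1/100$ for all admissible moves, and $\E\,\mathcal V(w,\pi,c)\ge\val(w)-1/100$ for optimal moves.

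Let $\mathcal E$ be the event that $|\zeta_i|<\theta$ for some $i\in\mathcal R$, or that $\sign\zeta_i\ne w_i$ for some input index. If $\theta\le\beta/(2n)$, then $\mathbb P(\mathcal E)\le Cm\theta+2\Lambda n\delta/\theta^2$. We choose $\theta$ and then $\delta$ so that
\[
\mathbb P(\mathcal E)\le\frac1{100},\qquad\Big|\sum_{i\in\mathcal R}\E|\zeta_i|-S\Big|\le m\sqrt{2\Lambda\delta}\le\frac\theta{100}.
\]
Outside $\mathcal E$, a bit $b_i\ne\sign\zeta_i$ costs at least $2\theta$, which $\vartheta v$ cannot make up. Hence, for every choice of the bits,
\[
\sum_{i\in\mathcal R}b_i\zeta_i+\vartheta v(b)\le\sum_{i\in\mathcal R}|\zeta_i|+\vartheta\,\mathcal V(w,\pi,c)+\theta\mathbf 1_{\mathcal E}.
\]
This proves the upper bound in \eqref{eq:game}. Truthful records, optimal moves and consistent gate bits give the lower bound.

\textbf{The initial value:}
Let $d=|\mathcal R|+m\ell$. Write $x=(z,x^1,\dots,x^m)$ with blocks $x^i\in\R^\ell$, and set
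\begin{align*}
y_i(x)&=\frac2{(\Lambda-\lambda)(1-t_i)}\Big(\frac{|x^i|^2}{2\ell}-\frac16-\frac{\lambda+\Lambda}2\Big),\\
P_\vartheta(x)&=|z|^2-\sum_{i=1}^m(y_i^2-1)^2+\eta\,\Psi_\vartheta(y,z).
\end{align*}
The polynomial $P_\vartheta$ has degree eight, and the moduli of its coefficients sum to at most $Cm$. Call $x\in[-1,1]^d$ \emph{good} if $|z_i|\ge\beta/n$ for the input indices and $\big||x^i|^2/(2\ell)-1/6\big|\le\ell^{-1/4}$ for all $i$. For $\ell\ge(m/\beta)^2$, Chebyshev's inequality shows that the other points have measure at most $2\beta$.

Fix a good $x$ and a control $A$ in \eqref{eq:control}. Write the mean of the diagonal entries of $A(t)$ over the $i$-th block as $\frac{\lambda+\Lambda}2+\frac{\Lambda-\lambda}2\alpha_i(t)$, so that $|\alpha_i|\le1$. Put
\[
\bar y_i=\frac1{1-t_i}\int_0^1\alpha_i\,dt\in[-2,2].
\]
By It\^o's formula, the drift of $|X^i|^2/(2\ell)$ is the mean just introduced. Its martingale part has quadratic variation at most $2\Lambda\ell^{-2}\int_0^1|X^i|^2dt$. The Burkholder-Davis-Gundy inequality gives $\norm{y_i(X(1))-\bar y_i}{L^4}\le C\ell^{-1/4}$. Replacing $y$ by $\bar y$ therefore changes $\E P_\vartheta(X(1))$ by at most $Cm\ell^{-1/4}$.

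The term $|z|^2$ keeps the coordinates $X_{\mathcal R}$ close to $Z$. Indeed, let $D=2\E\int_0^1\sum_{i\in\mathcal R}(\Lambda-A_{ii})\,dt\ge0$. Since $(\sqrt\Lambda I-\sqrt A)^2\le\Lambda I-A$, we have
\[
\E|X_{\mathcal R}(1)|^2=|z|^2+2\Lambda|\mathcal R|-D,\qquad\E|X_{\mathcal R}(1)-Z(1)|^2\le D .
\]
Replacing $X_{\mathcal R}(1)$ by $Z(1)$ in $\eta\Psi_\vartheta$ thus changes the expectation by at most $2\eta\sqrt{mD}\le D+\eta^2m$.

The term $(y_i^2-1)^2$ enforces the decision time. Let $b_i$ be the sign of $\int_0^{t_i+\delta}\alpha_i\,dt$, with $b_i=1$ if the integral vanishes. This bit is $\mathcal F_{t_i+\delta}$-measurable. If $b_i\bar y_i\ge0$, then $|\bar y_i-b_i|\le|\bar y_i^2-1|$. If $b_i\bar y_i<0$, then $|\int_0^1\alpha_i\,dt|\le1-t_i-\delta$, so $|\bar y_i|\le1-\delta$. In both cases
\[
|\bar y_i-b_i|\le\frac2\delta\,|\bar y_i^2-1| .
\]
The Lipschitz constant of $\Psi_\vartheta(\cdot,Z(1))$ on $[-2,2]^m$ is at most $|Z(1)|+Cm$. Completing the square gives
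\[
-\sum_i(\bar y_i^2-1)^2+\eta\Psi_\vartheta(\bar y,Z(1))\le\eta\Psi_\vartheta(b,Z(1))+\frac{\eta^2}{\delta^2}\big(|Z(1)|+Cm\big)^2 .
\]

Conversely, let $\mathcal F_{t_i}$-measurable bits $b_i$ be given. Use the diagonal control with entries $\Lambda$ on $\mathcal R$ and with equal entries on each block, where $\alpha_i(t)=b_i\mathbf 1_{t>t_i}$. It gives $X_{\mathcal R}=Z$ and $\bar y=b$. Altogether, with $e=C(\eta^2m^2\delta^{-2}+m\ell^{-1/4})$,
\begin{equation}\label{eq:sandwich}
\eta\,\Gamma(\vartheta,0)-e\le\sup_A\E P_\vartheta(X(1))-|z|^2-2\Lambda|\mathcal R|\le\eta\,\Gamma(\vartheta,\delta)+e .
\end{equation}

Now let $g_\vartheta=P_\vartheta\,e^{-\kappa|x|^2/2}$ with $\kappa\le1/d$. For every control, $\E|g_\vartheta-P_\vartheta|(X(1))\le C\kappa md$. We choose $\eta$, then $\ell$, then $\kappa$ so that $e+C\kappa md\le\eta\theta/100$. Subtracting the cases $\vartheta=\theta$ and $\vartheta=0$ of \eqref{eq:game} and \eqref{eq:sandwich}, we obtain
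\begin{equation}\label{eq:decide}
\Big|\frac{\mathcal T_1g_\theta(x)-\mathcal T_1g_0(x)}{\eta\theta}-\val(w)\Big|\le\frac1{10}\qquad\text{for every good }x.
\end{equation}

\textbf{From networks to circuits:}
By \eqref{eq:gauss}, $\norm{g_\vartheta}{\Br3}\le Cm\kappa^{-4}$ is polynomially bounded, and $\mathcal T_t$ is positively homogeneous. So (b) gives networks of polynomial size that approximate $(\mathcal T_tg_\theta-\mathcal T_tg_0)/(\eta\theta)$ in space-time to any prescribed inverse polynomial accuracy. By \eqref{eq:modulus}, this function changes by at most $1/100$ on a time interval of inverse polynomial length ending at $1$. We fix a time in that interval at which the mean square error is at most its average over the interval. By \eqref{eq:decide} and Markov's inequality, we obtain a network $\Phi(x)$ of polynomial size with $|\Phi(x)-\val(w)|\le1/8$ outside a set of measure $3\beta$.

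The signs $w$ are uniform and independent of the moduli of the input coordinates and of all other coordinates. By averaging, we can fix the latter so that the inequality holds for all but a fraction $3\beta=n^{-\gamma}$ of the $w\in\{\pm1\}^n$. For these $w$, comparing $\Phi$ with $1/2$ decides $\mathcal L$ with a margin of $1/24$.

On bounded inputs, a network of size $S'$ has intermediate values at most $2^{O(S'^2)}$, and it amplifies rounding errors by at most the same factor. Fixed-point arithmetic with $O(S'^2)$ digits therefore evaluates it within $1/100$. This gives Boolean circuits of polynomial size, and Proposition~\ref{prop:average} yields (c).

\textbf{The converse:}
Assume (c) and let $\norm g{\Br3}\le1$. With $\varsigma$ uniform on $\{\pm1\}^d$, define
\[
\mathcal S_h\varphi(x)=\sup_{A\in\mathcal A_d}\E\,\varphi\big(x+\sqrt{2hA}\,\varsigma\big).
\]
We compare $\mathcal S_h$ with $\mathcal T_h$ by Krylov's mollification argument \cite{Kry}, keeping track of $d$. Both operators are monotone, and they commute with translations and with the addition of constants. So they preserve the class of $1$-Lipschitz functions bounded by $1$.

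For $\varphi$ in this class, let $\varphi^\rho$ be its convolution with the Gaussian of covariance $\rho^2I$. Then $|\varphi^\rho-\varphi|\le\rho\sqrt d$, and the third directional derivatives of $\varphi^\rho$ are bounded by $C\rho^{-3}$. By Taylor's formula, both $\mathcal T_h\varphi^\rho$ and $\mathcal S_h\varphi^\rho$ are within $C(hd)^{3/2}\rho^{-3}$ of $\varphi^\rho+hF_d(D^2\varphi^\rho)$. An average of suprema dominates the supremum of the averages, so
\[
(\mathcal T_h\varphi)^\rho\ge\mathcal T_h\varphi^\rho\ge\mathcal S_h\varphi^\rho-C(hd)^{3/2}\rho^{-3}.
\]
The same holds with $\mathcal T_h$ and $\mathcal S_h$ exchanged. Iterating $j$ times with $h=t/j$ gives
\[
\norm{\mathcal T_tg-\mathcal S_{t/j}^{\,j}\,g}\infty\le2\rho\sqrt d+Cd^{3/2}j^{-1/2}\rho^{-3}\qquad(0\le t\le1).
\]
This is at most $\varepsilon$ for $\rho=\varepsilon/(4\sqrt d)$ and some $j$ polynomial in $d/\varepsilon$.

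For $x$ in the cube, the scheme evaluates $g$ only on a ball of polynomial radius. By Proposition~\ref{prop:sampling} and rounding, we may replace $g$ there by a cosine sum with a description of polynomial length. The matrices $\sqrt A$ are those of the form $\sqrt\lambda I+(\sqrt\Lambda-\sqrt\lambda)M$, where $M$ is symmetric, respectively diagonal, and $0\le M\le I$. We restrict $M$ to a fine dyadic grid, on which this condition can be tested exactly, and we round $\sqrt\lambda$, $\sqrt\Lambda$ and $\sqrt{2h}$. Since the exact iterates are $1$-Lipschitz, inverse polynomial precision changes the result by at most $\varepsilon$.

What remains is a recursion of depth $j$ in which each level stores a point, a matrix, a sign vector, a running sum and a running maximum. Hence $u(t,x)$ is computable within $C\varepsilon$ in polynomial space, from the rounded data and from $O(\log(2d/\varepsilon))$ digits of each of $t,x_1,\dots,x_d$. That this many digits suffice follows from \eqref{eq:modulus}.

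By (c), each output digit is computed by a circuit of polynomial size. We hardwire the rounded data and implement each gate by a bounded number of ReLU neurons. Each input digit is a step function of one variable with polynomially many jumps. One ReLU layer with polynomially bounded weights reproduces all of them exactly outside a set of measure $\varepsilon^2$. After clipping the output to $[-1,1]$, the error in $L^2$ is at most $C\varepsilon$. This proves (a).
\end{proof}

\section{Examples: Small Perturbations of the Heat Equation}\label{sec:examples}

The heat equation does not increase any Barron norm. The following equations are arbitrarily close to it when $\epsilon\in(0,1)$ is small.

\begin{example}
Let $a(u)=1+\epsilon\sin u$ and $f=0$. The coefficient is entire and lies in $[1-\epsilon,1+\epsilon]$. By Theorem~\ref{thm:introShallow}, a fixed uniform accuracy needs width $e^{cd}$ for suitable data of bounded Barron norm. The data and the constant $c$ depend on $\epsilon$.
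\end{example}

\begin{example}
The equation $\partial_tu=\Delta u+\epsilon\sin(\Delta u)$ satisfies (F) with $H(q)=q+\epsilon\sin q$. By Theorem~\ref{thm:shallow}, the uniform accuracy $c/d$ needs width $e^{cd}$. For the solutions that we construct, an exponent linear in $d$ is optimal. Their profiles are $L$-Lipschitz in $s$, so Jackson's theorem gives the accuracy $c/(2d)$ with polynomials in $x$ of degree $n\le Cd$. Such a polynomial is a sum of $\binom{n+d-1}{d-1}\le2^{n+d}$ ridge functions \cite{Pin}.
\end{example}

\begin{example}
Pucci's equation with $\lambda=1$ and $\Lambda=1+\epsilon$ has $H(q)=q+\epsilon\max\{q,0\}$. It is positively homogeneous, so the data in Theorem~\ref{thm:shallow} can be scaled into the unit ball of $\Br3$. On this ball, shallow networks need exponential width at accuracy $c/d$. By Theorem~\ref{thm:deep}, deep ReLU networks admit no bound polynomial in the dimension and the reciprocal accuracy unless $\PS\subseteq\PP$.
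\end{example}

\appendix
\section{Appendix}

The following uniform version of the sampling argument of Maurey and Barron is standard.

\begin{proposition}[Uniform Sampling]\label{prop:sampling}
Let $g$ be real with $\norm g{\Br1}\le B$, and let $0<\varepsilon\le B$ and $\rho\ge1$. There is a sum $\sum_{j=1}^Nb_j\cos(\xi_j\cdot x+\phi_j)$ that approximates $g$ within $\varepsilon$ on $\{|x|\le\rho\}$, with
\[
N\le C(B/\varepsilon)^2\,d\log(2\rho B/\varepsilon),\qquad\sum_j|b_j|\le B,\qquad|\xi_j|\le4B/\varepsilon .
\]
\end{proposition}

\begin{proof}
Write $g(x)=\int\cos(\xi\cdot x+\phi(\xi))\,d|\hat g|(\xi)$. Removing the frequencies $|\xi|>4B/\varepsilon$ costs at most $\varepsilon/4$. Replace the remaining integral by an empirical mean of $N$ independent samples. Both functions have Lipschitz constant at most $4B^2/\varepsilon$. It therefore suffices to reach the accuracy $\varepsilon/2$ on a net of mesh $\varepsilon^2/(32B^2)$, which can be chosen with at most $(1+64\rho B^2/\varepsilon^2)^d$ points. At each point, Hoeffding's inequality bounds the probability of failure by $2\exp(-N\varepsilon^2/(8B^2))$. A union bound finishes the proof.
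\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:introShallow}(i)]
The solution is bounded independently of $d$, so we may assume that $f$ is bounded and $L$-Lipschitz. The Picard iterates
\[
v_0=0,\qquad v_{j+1}(t)=e^{at\Delta}g+\int_0^te^{a(t-t')\Delta}f(v_j(t'))\,dt'
\]
are bounded by $M=B+T\norm f\infty$, and $\norm{u-v_j}\infty\le M(LT)^j/j!$. Fix $j$ such that this is at most $\varepsilon/4$.

Let $\tilde f$ be a polynomial within $\eta\le1/T$ of $f$ on $[-M-1,M+1]$. The iterates $\tilde v_j$ formed with $\tilde f$ stay in this interval, and $\norm{\tilde v_j-v_j}\infty\le\eta Te^{LT}\le\varepsilon/4$ for small $\eta$. Since $\Br1$ is a Banach algebra, $\sup_t\norm{\tilde v_j(t)}{\Br1}$ is bounded independently of $d$. By Proposition~\ref{prop:sampling}, each $u(t,\cdot)$ is within $3\varepsilon/4$ of a sum of $Cd\log d$ cosines on $\Omega_d$.

Finally, Gronwall's inequality gives
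\[
\norm{u(t+h)-u(t)}\infty\le e^{LT}\norm{u(h)-g}\infty\le e^{LT}(aB+\norm f\infty)\,h .
\]
So we can split $[0,T]$ into a number of intervals that is independent of $d$, and use one cosine sum on each. The result is a network of width $O(d\log d)$ with the two-block activation $\sigma(t,y)=\mathbf 1_{[0,1)}(t)\cos y$.
\end{proof}

\end{document}
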